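\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\En}{\mathbb{E}_{\vec{\eta}}\,}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bydef}{\overset{\text{def}}{=}}
\newcommand{\mA}{\vec{A}} \newcommand{\mC}{\vec{C}} \newcommand{\mI}{\vec{I}}
\newcommand{\mM}{\vec{M}} \newcommand{\mQ}{\vec{Q}} \newcommand{\mS}{\vec{S}}
\newcommand{\mU}{\vec{U}} \newcommand{\mX}{\vec{X}} \newcommand{\mZ}{\vec{Z}}
\newcommand{\mSig}{\vec{\Sigma}} \newcommand{\mPi}{\vec{\Pi}}
\newcommand{\va}{\vec{a}} \newcommand{\vb}{\vec{b}} \newcommand{\ve}{\vec{e}}
\newcommand{\vf}{\vec{f}} \newcommand{\vg}{\vec{g}} \newcommand{\vh}{\vec{h}}
\newcommand{\vp}{\vec{p}} \newcommand{\vu}{\vec{u}} \newcommand{\vx}{\vec{x}}
\newcommand{\vy}{\vec{y}} \newcommand{\vz}{\vec{z}} \newcommand{\veta}{\vec{\eta}}
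\newcommand{\vpsi}{\vec{\psi}}
\newcommand{\bz}{\bar{\vz}}
\newcommand{\tva}{\widetilde{\va}}
\newcommand{\teta}{\widetilde{\eta}}
\newcommand{\proj}[1]{\vec{P}^{\perp}_{#1}}
\newcommand{\cG}{\mathcal{G}} \newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}} \newcommand{\cR}{\mathcal{R}}
\newcommand{\Pu}{\Phi_{\mathrm{u}}}
\newcommand{\Pls}{\Phi_{\mathrm{LS}}}
\newcommand{\rms}[1]{\lvert #1\rvert_{\eta}}

\title{Tuning the Error Floor of the Randomized Kaczmarz Algorithm: A Sharp Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a noisy linear system, the mean squared error (MSE) of the randomized Kaczmarz algorithm (RKA) levels off at an error floor. Wang, Agaskar and Lu computed this floor exactly, averaged over white measurement noise, for arbitrary row-selection probabilities. We ask how far it can be lowered by tuning those probabilities. For matrices whose rows have equal norms, the answer is a factor of two. First, we prove that on every such matrix, uniform sampling has less than twice the floor of any other distribution. Then we show that no polynomial-time rule can guarantee a smaller factor unless $\mathrm{P}=\mathrm{NP}$, although tuning the convergence rate is a convex problem. Finally, we give explicit matrices on which the gain approaches two. If the squared row norms differ by a factor of $\Lambda$, the sharp guarantee for uniform sampling is $2\Lambda$, and every guarantee below $\Lambda+1$ is NP-hard to achieve.
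\end{abstract}

\section{Introduction}

The Kaczmarz algorithm \cite{kaczmarz} estimates a signal $\vx\in\R^n$ from measurements
\begin{equation}\label{eq:model}
\vy=\mA\vx+\veta,
\end{equation}
where $\mA\in\R^{m\times n}$ has rank $n$ and nonzero rows $\va_i^T$, and $\veta$ is noise. Each step projects the current estimate $\vx^{(k-1)}$ onto the hyperplane defined by one equation. In the randomized version (RKA), the equations are drawn independently, row $i$ with probability $p_i$. For $p_i\propto\|\va_i\|^2$, Strohmer and Vershynin \cite{sv} proved exponential convergence in the absence of noise. Needell \cite{needell} showed that noise leads to an error floor, and Zouzias and Freris \cite{zf} obtained the bound
\[
\lim_{k\to\infty}\E\|\vx^{(k)}-\vx\|^2\le\|\veta\|^2/\sigma_{\min}^2(\mA).
\]

Wang, Agaskar and Lu \cite{wal} replaced such bounds by an exact formula that holds for every distribution $\vp$. When the $\eta_i$ are i.i.d.\ with mean zero and variance $\sigma^2>0$, it gives the \emph{noise-averaged floor}
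\begin{equation}\label{eq:floor}
\Phi(\vp)\bydef\lim_{k\to\infty}\En\E\|\vx^{(k)}-\vx\|^2
\end{equation}
through the inverse of an $n^2\times n^2$ matrix. Here $\mathbb{E}$ averages over the rows drawn and $\mathbb{E}_{\veta}$ over the noise. Since \eqref{eq:floor} can be evaluated before any data arrive, it is natural to minimize it over $\vp$. How much can be gained by doing so?

The same question for the convergence \emph{rate} has been studied extensively, and leads to convex programs \cite{dai,awl,gr}. Much less is known about the floor. Needell, Srebro and Ward \cite{nsw} improve an upper bound on it by combining partially biased sampling with rescaled steps. D\'efossez and Bach \cite{db} optimize the sampling for an averaged iteration that receives fresh data. More recent work bounds the floor under noise in the matrix as well \cite{bergou}, or reduces it by averaging or relaxation \cite{egw,whiting}. To our knowledge, the floor of a sampling rule has not previously been compared with the best floor $\Phi^\star\bydef\inf_{\vp}\Phi(\vp)$ available on the same matrix.

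In this paper, we make that comparison. Let $\Pu$ be the floor under uniform sampling. We show in Section~\ref{sec:exact} that every matrix with unit rows satisfies
\begin{equation}\label{eq:main}
n\sigma^2\le\Pu<2\,\Phi(\vp)\qquad\text{for all }\vp,
\end{equation}
whatever its size or conditioning. For such matrices, uniform sampling is the rule of \cite{sv}. We also identify a mechanism, which we call anchoring, by which the floor can fall well below $n\sigma^2$: nearly all the probability is placed on a few rows that the least-squares solution fits exactly.

Good anchors are hard to find. In Section~\ref{sec:hard}, we prove that guaranteeing $\Phi(\vp)\le(2-\delta)\Phi^\star$ is NP-hard for every $\delta\in(0,1)$. Thus, unless $\mathrm{P}=\mathrm{NP}$, uniform sampling has the best worst-case guarantee of any efficient rule for normalized rows. With unrestricted row norms, no constant guarantee is possible.

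The examples in Section~\ref{sec:examples} show that the constant in \eqref{eq:main} is sharp, and that the barrier disappears if the rows need not be drawn independently.

\section{Exact Analysis of the Error Floor}
\label{sec:exact}

\subsection{Overview and Notation}

Let $\tva_i=\va_i/\|\va_i\|$ and $\teta_i=\eta_i/\|\va_i\|$, and let $s_i^2$ be the variance of $\teta_i$. If row $i_k$ is drawn at step $k$, the error $\vz^{(k)}=\vx^{(k)}-\vx$ obeys
\begin{equation}\label{eq:z}
\vz^{(k)}=\proj{i_k}\vz^{(k-1)}+\teta_{i_k}\tva_{i_k}.
\end{equation}
Table~\ref{tb:var} collects the notation. We allow every $\vp$ for which $\mM$ is invertible. By \eqref{eq:first} below, $\Phi$ is continuous on this set, so requiring $p_i>0$ as in \cite{wal} would not change $\Phi^\star$.

\begin{table}
\renewcommand{\arraystretch}{1.6}
\centering
\begin{tabular}{l|l||l|l}
Symbol & Meaning & Symbol & Meaning\\ \hline
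$\proj{i}$ & $\mI-\tva_i\tva_i^T$ & $\mM$ & $\sum_i p_i\tva_i\tva_i^T$\\
$\vu_i$ & $p_i\mM^{-1}\tva_i$ & $\bz$ & $\sum_i\teta_i\vu_i$\\
$\ell_i$ & $\tva_i^T\vu_i$ & $\rho_i$ & $\|\proj{i}\vu_i\|$\\
$r_i$ & $\teta_i-\tva_i^T\bz$ & $d_i$ & $\En r_i^2$\\
$\mC$ & $\En\bz\bz^T$ & $\cQ(\mZ)$ & $\sum_i p_i\proj{i}\mZ\proj{i}$\\
$\lambda_i$ & $(\mA\mA^\dagger)_{ii}$ & $\Pls$ & $\sigma^2\|\mA^\dagger\|_F^2$
\end{tabular}
\caption{Quantities used throughout the paper.}
\label{tb:var}
\end{table}

The vector $\bz$ is the error of a weighted least-squares estimate (compare \cite{nsw}). Its residuals satisfy the normal equations
\begin{equation}\label{eq:normal}
\textstyle\sum_i p_ir_i\tva_i=\vec{0},
\end{equation}
and the definitions give
\begin{equation}\label{eq:Cd}
\begin{aligned}
\tr\mC&=\textstyle\sum_i s_i^2(\ell_i^2+\rho_i^2),\\
d_i&=s_i^2(1-2\ell_i)+\tva_i^T\mC\tva_i.
\end{aligned}
\end{equation}
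The $\ell_i$ are the leverage scores of the weighted problem. They lie in $[0,1]$ and sum to $n$, and their sum over any set of rows is at most the rank of that set. The choice $p_i\propto\|\va_i\|^2$ corresponds to ordinary least squares, for which
\begin{equation}\label{eq:ols}
\ell_i=\lambda_i,\qquad\tr\mC=\Pls,\qquad d_i=s_i^2(1-\lambda_i).
\end{equation}

\subsection{Two Formulas for the Floor}

We first rearrange the formula of \cite{wal}. The Lyapunov-equation arguments in this subsection are familiar from the analysis of stochastic gradient methods \cite{db,jain}.

The map $\cQ$ is represented by the lifted matrix $\mQ=\sum_ip_i\proj{i}\otimes\proj{i}$ of \cite{awl,wal}. Since $\proj{i}\otimes\proj{i}\preceq\proj{i}\otimes\mI$,
\begin{equation}\label{eq:Qbound}
\mM\otimes\mI\preceq\mI-\mQ\preceq\mI.
\end{equation}
Hence the self-adjoint map
\[
\cG(\mZ)\bydef\textstyle\sum_ip_i\big(\mZ-\proj{i}\mZ\proj{i}\big)
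\]
has the inverse $\sum_{k\ge0}\cQ^k$, which preserves positive semidefiniteness. Expanding the projections gives
\[
\mM\mZ+\mZ\mM=\cG(\mZ)+\textstyle\sum_ip_i(\tva_i^T\mZ\tva_i)\tva_i\tva_i^T.
\]
We use this identity in two ways. Multiplying by $\mM^{-1}$ and taking traces yields
\begin{equation}\label{eq:trace}
2\tr\mZ=\tr\big(\mM^{-1}\cG(\mZ)\big)+\textstyle\sum_i\ell_i\,\tva_i^T\mZ\tva_i.
\end{equation}
Solving it as a Lyapunov equation yields, for $\mZ\succeq\vec{0}$,
\begin{equation}\label{eq:lyap}
\mZ\succeq\int_0^\infty e^{-t\mM}\cG(\mZ)e^{-t\mM}\,dt.
\end{equation}

Now subtract $\bz$ from both sides of \eqref{eq:z}:
\[
\vz^{(k)}-\bz=\proj{i_k}(\vz^{(k-1)}-\bz)+r_{i_k}\tva_{i_k}.
\]
By \eqref{eq:normal}, the mean of this vector tends to zero. So do the cross terms in the recursion for its second moment, which therefore tends to $\cG^{-1}(\sum_ip_ir_i^2\tva_i\tva_i^T)$. Averaging over the noise, we find $\Phi(\vp)=\tr\mS$, where
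\[
\mS\bydef\mC+\mSig,\qquad\mSig\bydef\cG^{-1}\big(\textstyle\sum_ip_id_i\tva_i\tva_i^T\big).
\]

\begin{proposition}\label{prop:formulas}
Let $\mX=\cG^{-1}(\mI)$ and $w_i=p_i\tva_i^T\mX\tva_i$. Then
\begin{align}
\Phi(\vp)&=\tr\mC+\textstyle\sum_iw_id_i,\label{eq:first}\\
2\Phi(\vp)&=\textstyle\sum_is_i^2(\ell_i+2\rho_i^2)+\sum_i\ell_i\,\tva_i^T\mS\tva_i.\label{eq:second}
\end{align}
Moreover, $\sum_iw_i=n$, $w_i\ge\ell_i/2$, and $\tr\mX\le\tr\mM^{-1}$.
\end{proposition}

\begin{IEEEproof}
Self-adjointness gives $\tr\mZ=\tr(\mX\cG(\mZ))$. Taking $\mZ=\mSig$ proves \eqref{eq:first}. Taking $\mZ=\mI$, for which $\cG(\mI)=\mM$, proves $\sum_iw_i=n$. By \eqref{eq:trace},
\begin{equation}\label{eq:trSigma}
2\tr\mSig=\textstyle\sum_i\ell_i\big(d_i+\tva_i^T\mSig\tva_i\big),
\end{equation}
and \eqref{eq:second} follows on adding $2\tr\mC$ and using \eqref{eq:Cd}. Next, \eqref{eq:lyap} gives $\mX\succeq\mM^{-1}/2$, so $w_i\ge\ell_i/2$. Finally, \eqref{eq:Qbound} gives $(\mI-\mQ)^{-1}\preceq\mM^{-1}\otimes\mI$. Evaluating both quadratic forms at $\operatorname{vec}(\mI)$ proves the last claim.
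\end{IEEEproof}

\begin{remark}
Suppose the rows have unit norm. If the noise were redrawn at every step, the limiting second moment would be $\cG^{-1}(\sigma^2\mM)=\sigma^2\mI$ for every $\vp$. Tuning matters only because, as in \cite{wal}, the same noisy measurements are reused.
\end{remark}

\subsection{The Factor of Two}

For unit rows, \eqref{eq:second} shows that $\Phi(\vp)>n\sigma^2/2$, and the Gauss--Markov theorem shows that $\Phi(\vp)\ge\Pls$. Since $\Pu\le\Pls+n\sigma^2$, these bounds limit the gain to a factor of three. To reach the sharp constant, we also account for the variance that each row creates in its own direction.

\begin{proposition}\label{prop:two}
If $\mA$ has unit rows, then \eqref{eq:main} holds. In general, if $\max_i\|\va_i\|^2\le\Lambda\min_i\|\va_i\|^2$, then $\Pu<2\Lambda\,\Phi(\vp)$ for all $\vp$.
\end{proposition}

\begin{IEEEproof}
Assume first that the rows have unit norm, and set $\sigma=1$.

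\emph{1) Uniform sampling.} For $p_i=1/m$, equations \eqref{eq:ols} and \eqref{eq:first} give $\Pu=\Pls+n-\sum_iw_i\lambda_i$. By \eqref{eq:trace} with $\mZ=\mX$,
\[
\sum_iw_i\lambda_i=\frac{2\tr\mX-\tr\mM^{-1}}{m}\le\frac{\tr\mM^{-1}}{m}=\Pls.
\]
Together with $w_i\ge\lambda_i/2$, this shows that
\begin{equation}\label{eq:unif}
n\le\Pu\le\Pls+n-\tfrac12\textstyle\sum_i\lambda_i^2.
\end{equation}

\emph{2) Comparison with least squares.} Now let $\vp$ be arbitrary, and write $\bar\ell_i=1-\ell_i$. The matrix $\mU=[\vu_1,\dots,\vu_m]$ is a left inverse of $\mA$, so $\mU-\mA^\dagger$ is orthogonal to $\mA^\dagger$ in the trace inner product. Its $i$th column has inner product $\ell_i-\lambda_i$ with $\va_i$. Hence
\begin{equation}\label{eq:excess}
\tr\mC-\Pls=\|\mU-\mA^\dagger\|_F^2\ge\textstyle\sum_i(\ell_i-\lambda_i)^2.
\end{equation}
Let $\vec{c}^T$ be the $i$th row of $\mI-\mA\mU$. Then $d_i=\|\vec{c}\|^2$, $c_i=\bar\ell_i$, and $\vec{c}=(\mI-\mA\mA^\dagger)\vec{c}$. The Cauchy--Schwarz inequality gives $\bar\ell_i^{\,2}\le(1-\lambda_i)d_i$, and so
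\begin{equation}\label{eq:dlow}
d_i\ge(1+\lambda_i)\,\bar\ell_i^{\,2}.
\end{equation}

\emph{3) Variance along a row.} We claim that
\begin{equation}\label{eq:self}
\ell_i\,\va_i^T\mSig\va_i\ge\tfrac12\bar\ell_i^{\,2}(\ell_i^2-\rho_i^2).
\end{equation}
Both sides vanish if $p_i=0$. Otherwise, let $(\kappa_j,\vec{v}_j)$ be orthonormal eigenpairs of $\mM$. Let $Y,Y'$ be independent variables that take the value $p_i/\kappa_j$ with probability $(\va_i^T\vec{v}_j)^2$. Their mean is $\ell_i$ and their second moment is $\ell_i^2+\rho_i^2$. Keeping only the $i$th term of $\cG(\mSig)$ in \eqref{eq:lyap}, and then using Cauchy--Schwarz, we get
\begin{align*}
\va_i^T\mSig\va_i&\ge d_ip_i\int_0^\infty(\va_i^Te^{-t\mM}\va_i)^2dt=d_i\,\E\frac{YY'}{Y+Y'}\\
&\ge d_i\frac{(\E YY')^2}{\E[YY'(Y+Y')]}=\frac{d_i\,\ell_i^3}{2(\ell_i^2+\rho_i^2)}.
\end{align*}
The claim follows from $d_i\ge\bar\ell_i^{\,2}$ and $\ell_i^4/(\ell_i^2+\rho_i^2)\ge\ell_i^2-\rho_i^2$.

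\emph{4) Summation.} By \eqref{eq:unif} and $n=\sum_i\ell_i$, the difference $2\Phi(\vp)-\Pu$ is at least
\[
\tr\mC+(\tr\mC-\Pls)+2\tr\mSig+\textstyle\sum_i(\tfrac12\lambda_i^2-\ell_i).
\]
After substituting \eqref{eq:Cd}, \eqref{eq:trSigma} and \eqref{eq:excess}--\eqref{eq:self}, the contribution of row $i$ is
\begin{multline*}
\ell_i^2+\rho_i^2+(\ell_i-\lambda_i)^2+\ell_i\bar\ell_i^{\,2}(1+\lambda_i)\\
+\tfrac12\bar\ell_i^{\,2}(\ell_i^2-\rho_i^2)+\tfrac12\lambda_i^2-\ell_i.
\end{multline*}
The coefficient of $\rho_i^2$ is positive, and the other terms add up to
\[
\tfrac12(1+\ell_i^2)\,\ell_i^2-(2-\bar\ell_i^{\,2})\,\ell_i\lambda_i+\tfrac32\lambda_i^2.
\]
This is positive, because $\lambda_i>0$ and the discriminant condition holds:
\[
(2-\bar\ell_i^{\,2})^2\le(\tfrac54+\ell_i)^2\le\tfrac{41}{16}(1+\ell_i^2)<3(1+\ell_i^2).
\]
This proves \eqref{eq:main}.

For general rows, the linearity of \eqref{eq:z} gives $\Phi(\vp)=\sum_is_i^2\phi_i(\vp)$, where the $\phi_i(\vp)\ge0$ depend on $\mA$ only through the $\tva_i$. Replace every $s_i^2$ by the largest of them in $\Pu$ and by the smallest in $\Phi(\vp)$, and apply \eqref{eq:main}.
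\end{IEEEproof}

\subsection{Lowering the Floor Using Anchors}

The weights in \eqref{eq:first} sum to $n$, and the bounds $w_i\ge\ell_i/2$ account for only half of this total. We now show that nearly all of the other half can sometimes be moved to rows with $d_i=0$. These rows, the \emph{anchors}, are drawn very often. They then undo the component of every other step that lies in their span, which acts like under-relaxation. Lok and Rebrova \cite{lr} also hold the iterates on a fixed subsystem, but they project onto its intersection with each new hyperplane, in order to speed up convergence.

\begin{proposition}\label{prop:anchor}
Suppose the rows split into a linearly independent set $\cA$ and a set $\cR$ whose spans are complementary. Suppose also that each $\tva_i$, $i\in\cR$, has squared distance at most $\theta\le1$ from the span of $\cA$. Then
\[
\Phi^\star\le\Pls+\frac12\sum_{i\in\cR}\lambda_is_i^2+\frac{\theta\,(n-|\cA|)}{2(2-\theta)}\max_{i\in\cR}s_i^2.
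\]
\end{proposition}

\begin{IEEEproof}
The terms of \eqref{eq:first} are unchanged when $\vp$ is rescaled, so we omit the normalization. Take $p_i=\|\va_i\|^2$ on $\cR$ and $p_i=\Theta\|\va_i\|^2$ on $\cA$. The range of $\mA$ is the product of $\R^{|\cA|}$ with the range of the submatrix indexed by $\cR$. The weighted least-squares problem therefore decouples, and \eqref{eq:ols} holds for every $\Theta>0$, with $d_i=0$ on $\cA$.

Write $\mM=\Theta\mM_{\cA}+\mM_{\cR}$, and let $\mPi$ be the orthogonal projection onto $\ker\mM_{\cA}$. Fix $\epsilon>0$ and put $\mZ=\mPi/(2-\theta)+\epsilon\mI$. Then
\[
\cG(\mZ)-\mM_{\cR}=\epsilon\Theta\mM_{\cA}+\Big[\frac{\cG(\mPi)}{2-\theta}-(1-\epsilon)\mM_{\cR}\Big].
\]
Anchors contribute nothing to $\cG(\mPi)$, so the bracket does not depend on $\Theta$. For nonzero $\vec{v}\in\ker\mM_{\cA}$,
\begin{align*}
\vec{v}^T\cG(\mPi)\vec{v}&=\textstyle\sum_{i\in\cR}p_i(\tva_i^T\vec{v})^2\big(2-\|\mPi\tva_i\|^2\big)\\
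&\ge(2-\theta)\,\vec{v}^T\mM_{\cR}\vec{v}>0.
\end{align*}
The bracket is thus positive definite on $\ker\mM_{\cA}$. By a Schur complement, $\cG(\mZ)\succeq\mM_{\cR}$ for large $\Theta$. For such $\Theta$,
\[
\sum_{i\in\cR}w_i=\tr(\mX\mM_{\cR})\le\tr\mZ=\frac{n-|\cA|}{2-\theta}+\epsilon n.
\]
Since $\sum_{i\in\cR}\lambda_i=n-|\cA|$, the nonnegative numbers $w_i-\lambda_i/2$, $i\in\cR$, sum to at most $\frac{\theta(n-|\cA|)}{2(2-\theta)}+\epsilon n$. Insert this and $d_i\le s_i^2$ into \eqref{eq:first}, and let $\epsilon\to0$.
\end{IEEEproof}

\section{Hardness of Tuning}
\label{sec:hard}

Uniform sampling ignores the matrix, so one might expect a better guarantee from a rule that inspects it. We now show that finding good anchors is as hard as finding a long path in a graph. Each input row is specified by a rational vector parallel to it and by its squared norm. The output $\vp$ is rational, and we set $\sigma=1$.

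\begin{proposition}\label{prop:hard}
Fix a rational $\Lambda\ge1$ and $\delta\in(0,1)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns a distribution with
\[
\Phi(\vp)\le(\Lambda+1-\delta)\,\Phi^\star
\]
for every matrix whose squared row norms lie in $\{1,1/\Lambda\}$.
\end{proposition}

For $\Lambda=1$ this matches Proposition~\ref{prop:two}. The proof occupies the rest of this section. It uses the following theorem of Bazgan, Santha and Tuza \cite{bst}: unless $\mathrm{P}=\mathrm{NP}$, there is no constant $c>0$ for which a polynomial-time algorithm finds a simple path of length at least $cN$ in every cubic Hamiltonian graph on $N$ vertices.

\subsection{The Construction}

Given such a graph, choose a root $v_0$. We work in dimension $n=N^3+N+1$. The standard basis vectors are named $\ve$, $\ve'$, $\vf_j$ for $1\le j\le N^3$, and $\vg_v$ for the vertices $v\ne v_0$. We set $\vg_{v_0}=\vec{0}$. Fix an integer $K\ge2$ such that
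\begin{equation}\label{eq:K}
(\Lambda+1-\delta)(1+3\Lambda/K^2)\le\Lambda+1-\delta/2,
\end{equation}
and put
\[
\epsilon=K/\lceil N^{3/2}\rceil,\quad J=N^5,\quad\gamma=N^{-7},\quad\xi=N^{-40}.
\]
The matrix has three kinds of rows:
\begin{itemize}
\item \emph{Graph rows}, of unit norm, parallel to $\vg_v-\vg_{v'}\pm\epsilon\ve$ for each edge $vv'$ and both signs.
\item \emph{Fan rows}, of unit norm. The $j$th fan consists of rows parallel to $\ve+\gamma t\vf_j$ for $t=1,\dots,J$.
\item \emph{Hub rows}, of squared norm $1/\Lambda$. There are $\xi^{-2}$ of them parallel to $\ve$ and $\xi^{-2}$ parallel to $\ve+\xi\ve'$.
\end{itemize}
Its size is polynomial in $N$. All asymptotic notation below refers to $N\to\infty$, with $\Lambda$ and $K$ fixed, and is uniform in $\vp$.

A Hamiltonian path $v_0,\dots,v_{N-1}$ supplies good anchors. Let $\cA$ consist of the rows parallel to $\vg_{v_l}-\vg_{v_{l-1}}-\epsilon\ve$, and let $\cR$ consist of the fan and hub rows. We give the other rows probability zero and apply Proposition~\ref{prop:anchor} to this subsystem. The two spans are complementary. Within the span of $\ve$ and the $\vg_v$, the anchors span the hyperplane with normal $\ve+\epsilon\sum_ll\,\vg_{v_l}$. The squared distance of $\ve$ from this hyperplane tends to $3/(3+K^2)$. Every $\tva_i$, $i\in\cR$, is within $N^{-2}$ of $\ve$, so we may take $\theta=3/K^2$ for large $N$.

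By the Gauss--Markov theorem, $\Pls$ for the subsystem is at most the MSE of any unbiased linear estimator. Estimate $\ve^T\vx$ by averaging the first set of hub rows, with variance $\Lambda\xi^2$, and substitute it into the other equations. The second set of hub rows then gives $\ve'^T\vx$ with variance $O(1)$. Least squares within the $j$th fan gives $\vf_j^T\vx$ with variance $O(\gamma^{-2}J^{-3}+\gamma^{-2}\xi^2)=O(1/N)$. Summing along the path gives each $\vg_v^T\vx$ with variance $O(N)$. Hence $\Pls=O(N^2)=o(n)$. The hub rows have total leverage at most two, so Proposition~\ref{prop:anchor} yields
\begin{equation}\label{eq:yes}
2\Phi^\star/n\le1+3\Lambda/K^2+o(1).
\end{equation}

\subsection{A Lower Bound for Every Distribution}

For any $\vp$, define $\mu>0$ and $\vh$ by $\mM\vh=\mu\ve$ and $\ve^T\vh=1$. Let $\vh_G$ be the projection of $\vh$ onto the span of $\ve$ and the $\vg_v$. A low floor forces this vector to be long.

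\begin{proposition}\label{prop:no}
For the matrix above, $\Phi(\vp)\le\Lambda n$ implies
\[
2\Phi(\vp)/n\ge1+\Lambda\|\vh_G\|^{-4}-o(1).
\]
\end{proposition}

\begin{IEEEproof}
Write $\rms{Y}=(\En Y^2)^{1/2}$. By assumption, each coordinate $Y$ of $\bz$ has $\rms{Y}\le\sqrt{\Lambda n}$. Let $q>0$ be the total probability of the hub rows.

Divide the rows into groups: the graph rows, each fan, and each of the two sets of hub rows. Let $\mM_b$ be the contribution of group $b$ to $\mM$. Different groups share only the coordinate $\ve$, so $\mM\vh=\mu\ve$ forces
\begin{equation}\label{eq:groups}
\mM_b\vh=\mu_b\ve,\qquad\mu_b=\vh^T\mM_b\vh\ge0.
\end{equation}
In particular, $(\ve+\xi\ve')^T\vh=0$. Let $\mu'$ be the sum of $\mu_b$ over the graph group and the fans. Then $\mu\le\mu'+q$.

\emph{1) The hub coordinate of $\bz$ is small.} The variable
\[
\zeta\bydef\ve^T\bz=\mu^{-1}\textstyle\sum_ip_i(\tva_i^T\vh)\teta_i
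\]
involves no noise from the second set of hub rows. By the $\ve'$ component of \eqref{eq:normal}, the variable $\zeta+\xi\ve'^T\bz$ involves only that noise. The two are therefore uncorrelated, which gives
\begin{equation}\label{eq:zeta}
\rms{\zeta}\le\xi\rms{\ve'^T\bz}\le\xi\sqrt{\Lambda n}.
\end{equation}
It follows that $d_i=\Lambda+o(1)$ on all hub rows. Also, $\mu'$ is the sum of $p_i(\tva_i^T\vh)(\tva_i^T\ve)$ over the $3N+N^8$ graph and fan rows. By Cauchy--Schwarz, $\mu'\le\sqrt{3N+N^8}\,\mu\rms{\zeta}$, and hence
\begin{equation}\label{eq:mu}
\mu'=O(N^{-34})\,q.
\end{equation}

\emph{2) The fans are drawn rarely.} Fix a fan $j$ and index its rows by $t$. Put $\nu_t^2=1+\gamma^2t^2\le2$ and $c_t=p_t/\nu_t^2$. The $\vf_j$ component of \eqref{eq:normal} reads
\[
\gamma\,\vf_j^T\bz=\frac{\sum_tc_tt\,(\nu_t\teta_t-\zeta)}{\sum_tc_tt^2}.
\]
Let $c_{t_1}\ge c_{t_2}$ be the two largest weights. If $c_{t_2}\le c_{t_1}/J^3$, the denominator is at most $2c_{t_1}t_1^2$, and so
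\[
\rms{\vf_j^T\bz}\ge\gamma^{-1}\big(\tfrac1{2J}-\rms{\zeta}\big)\ge N^2/3>\sqrt{\Lambda n}
\]
for large $N$, a contradiction. Thus $c_{t_2}>c_{t_1}/J^3$. With $\beta=\gamma\vf_j^T\vh$, the value of $\mu_b$ for this fan is
\[
\sum_tc_t(1+\beta t)^2\ge c_{t_2}\frac{(t_1-t_2)^2}{t_1^2+t_2^2}\ge\frac{c_{t_1}}{2J^5}\ge\frac{\sum_tp_t}{4J^6},
\]
where the first step keeps two terms and minimizes over $\beta$. By \eqref{eq:mu}, all the fans together have probability $O(N^{-4})q$. Let $\mM'$ be the contribution of the graph and fan rows to $\mM$. Since $|\tva_i^T\vh_G|\le1$ on fan rows,
\begin{equation}\label{eq:slow}
\vh_G^T\mM'\vh_G\le\mu'+O(N^{-4})q=o(q).
\end{equation}

\emph{3) The hub coordinate of the iterates fluctuates.} Draw rows until the first hub row appears. Let $\vpsi$ be the result of applying to $\ve$ the projections $\proj{i}$ of the rows drawn before it. Then $\ve'^T\vpsi=0$. Keeping only products without hub rows in $\sum_k\cQ^k$ gives $q\,\cG^{-1}(\ve\ve^T)\succeq\E\vpsi\vpsi^T$. Therefore
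\begin{align*}
\ve^T\mSig\ve&=\textstyle\sum_ip_id_i\,\tva_i^T\cG^{-1}(\ve\ve^T)\tva_i\\
&\ge(\Lambda-o(1))\,(\ve^T\E\vpsi)^2,
\end{align*}
where we kept only the hub terms of the sum. Moreover,
\[
\E\vpsi=q\textstyle\sum_{k\ge0}\big((1-q)\mI-\mM'\big)^k\ve=q(q\mI+\mM')^{-1}\ve.
\]
By Cauchy--Schwarz and \eqref{eq:slow},
\[
\ve^T\E\vpsi\ge\frac{q\,(\ve^T\vh_G)^2}{\vh_G^T(q\mI+\mM')\vh_G}=\frac1{\|\vh_G\|^2+o(1)}.
\]
We conclude that $\ve^T\mS\ve\ge\Lambda\|\vh_G\|^{-4}-o(1)$.

\emph{4) The fluctuation reaches every fan.} Each fan row satisfies $\|\mS^{1/2}(\tva_i-\ve)\|\le N^{-2}\sqrt{\Lambda n}=o(1)$, so $\tva_i^T\mS\tva_i\ge\Lambda\|\vh_G\|^{-4}-o(1)$. The other rows have rank $N+1$, so the fans have total leverage at least $N^3=n-o(n)$. The result now follows from \eqref{eq:second}, whose first sum is at least $n$.
\end{IEEEproof}

\subsection{Recovering a Long Path}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:hard}]
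Suppose an algorithm has the stated guarantee, and let $\vp$ be its output on our matrix. By \eqref{eq:K} and \eqref{eq:yes},
\[
2\Phi(\vp)/n\le\Lambda+1-\delta/2+o(1).
\]
For large $N$, Proposition~\ref{prop:no} applies and gives $\|\vh_G\|^{-4}\le1-\delta/(2\Lambda)+o(1)$. Hence $\sum_v(\vg_v^T\vh)^2=\|\vh_G\|^2-1\ge\delta/(5\Lambda)$, and some vertex $v$ satisfies
\begin{equation}\label{eq:far}
|\vg_v^T\vh|/\epsilon\ge cN,\qquad c=K^{-1}\sqrt{\delta/(5\Lambda)}.
\end{equation}

For an edge $\alpha$, write the directions of its two rows as $\vb_\alpha\pm\epsilon\ve$. Let $c_\alpha^\pm$ be their probabilities divided by $\|\vb_\alpha\|^2+\epsilon^2$. The principal submatrix of $\mM$ on the vertex coordinates is the grounded Laplacian $\vec{L}=\sum_\alpha(c_\alpha^++c_\alpha^-)\vb_\alpha\vb_\alpha^T$, which is thus invertible. By \eqref{eq:groups}, the vertex part of $\vh$ equals $-\epsilon\vec{L}^{-1}\sum_\alpha(c_\alpha^+-c_\alpha^-)\vb_\alpha$. Consequently,
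\[
|\vg_v^T\vh|/\epsilon\le\textstyle\sum_\alpha(c_\alpha^++c_\alpha^-)\,|\vb_\alpha^T\vec{L}^{-1}\vg_v|.
\]
The terms on the right are the absolute currents in the unit electrical flow from $v$ to $v_0$ \cite{ds}. Current runs from higher to lower potential, so this flow is acyclic. It is therefore a convex combination of directed paths, and the sum is their average length. By \eqref{eq:far}, one of them has at least $cN$ edges.

The vector $\vh$ and the flow are solutions of rational linear systems, and a longest path in an acyclic digraph can be found by dynamic programming. We have thus found a path of length at least $cN$ in polynomial time, and \cite{bst} implies $\mathrm{P}=\mathrm{NP}$.
\end{IEEEproof}

\section{Extremal Examples}
\label{sec:examples}

We close with three explicit families, in which $\ve_1,\dots,\ve_n$ is the standard basis and $n\ge3$.

First, a single anchor can nearly halve the floor. Take the row $\sqrt{1-\theta}\,\ve_1+\sqrt\theta\,\ve_2$ as the anchor, together with $R$ copies of each row $\cos\gamma\,\ve_1\pm\sin\gamma\,\ve_j$, $3\le j\le n$. As $R\to\infty$, least squares recovers every coordinate but the second with vanishing error, so $\Pls\to\sigma^2/\theta$. If we then let $\gamma\to0$, the bound in Proposition~\ref{prop:anchor} tends to
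\[
\sigma^2\Big(\frac1\theta+\frac{n-1}{2-\theta}\Big)=\sigma^2\Big(\frac n2+\sqrt{n-1}\Big)
\]
for $\theta=2/(1+\sqrt{n-1})$. When $n=100$, for instance, tuning brings the floor below $60\sigma^2$, whereas $\Pu\ge100\sigma^2$ by \eqref{eq:main}.

Next, append to this matrix $R'$ copies of each row $\Lambda^{-1/2}\ve_j$, $1\le j\le n$. This cannot increase $\Phi^\star$. Under uniform sampling, $\mM\to\mI/n$ as $R'\to\infty$. The old rows then have $w_i\le p_i\tr\mM^{-1}\to0$. The new rows have $\ell_i\to0$ and $d_i\ge\Lambda\sigma^2(1-2\ell_i)$. By \eqref{eq:first}, $\liminf\Pu\ge\Lambda n\sigma^2$. Letting $n\to\infty$ and recalling Proposition~\ref{prop:two}, we obtain the following.

\begin{proposition}
For every $\Lambda\ge1$, the supremum of $\Pu/\Phi^\star$ over matrices with $\max_i\|\va_i\|^2\le\Lambda\min_i\|\va_i\|^2$ equals $2\Lambda$.
\end{proposition}

Finally, \eqref{eq:main} depends on the rows being drawn i.i.d. For $J\ge3$, take the unit rows $\cos(\pi t/J)\ve_1+\sin(\pi t/J)\ve_j$. Visit them cyclically, running through $t=1,\dots,J$ for each $j=2,\dots,n$ in turn. One sweep maps $\vz$ to $\vec{B}\vz+\vec{W}\veta$. Because each row is used once, induction on \eqref{eq:z} gives $\vec{B}\vec{B}^T+\vec{W}\vec{W}^T=\mI$. The range of $\vec{B}$ lies in $\ve_1^\perp$, where $\vec{B}$ acts as multiplication by $-\omega$, with $\omega=\cos^J(\pi/J)$. Put $\vec{F}=(\mI-\vec{B})^{-1}$. Since $\vec{F}\vec{B}=\vec{F}-\mI$, the noise-averaged MSE at the ends of sweeps converges to
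\begin{align*}
\sigma^2\|\vec{F}\vec{W}\|_F^2&=\sigma^2(2\tr\vec{F}-n)\\
&=\sigma^2\Big(1+(n-1)\frac{1-\omega}{1+\omega}\Big).
\end{align*}
This tends to $\sigma^2$ as $J\to\infty$. On the same matrix, every choice of $\vp$ leaves a floor above $n\sigma^2/2$.

\section{Conclusions}

We determined how much the row-selection probabilities can lower the noise-averaged error floor of RKA. For rows of equal norm, the gain over uniform sampling is at most a factor of two. This factor is sharp, and no efficient rule has a better guarantee unless $\mathrm{P}=\mathrm{NP}$. A larger reduction requires a change to the algorithm itself, such as relaxation, averaging or a structured row order. For squared row norms that differ by a factor $\Lambda>1$, we found the exact guarantee $2\Lambda$ of uniform sampling. The best efficient guarantee in that case lies between $\Lambda+1$ and $2\Lambda$, and its exact value remains open.

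\end{document}
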